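# How many collocation points is a PDE solve worth? Sharp rates for physics-informed Gaussian process surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogates for parametric partial differential equations are trained on expensive solves, on cheap collocation points, or on both. We determine the rate of exchange between the two kinds of data for the physics-informed Gaussian process surrogate of an elliptic equation. In the standard formulation, the equation is collocated at the parameters where it was solved, and the collocation data then change neither the predictive mean nor the predictive covariance. For other designs we prove matching upper and lower bounds, jointly in the two budgets and apart from two borderline smoothness values. Once the parameter dimension passes an explicit threshold, a well-placed collocation point is worth a fixed fraction of a solve. Independent random points, as used by deep Galerkin methods, can be polynomially worse. Their value adds to that of the solves if only the observed outputs are recorded, and multiplies it if the whole solution fields are kept.

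## 1 Introduction

Bayesian inversion for a partial differential equation (PDE) calls the forward map a very large number of times, so this map is commonly replaced by a surrogate. Two sources of training data are available. A *solve* gives the solution at one parameter value. A *collocation point* gives the right-hand side of the equation, or the boundary value, at one location and one parameter value. Standard Gaussian process (GP) surrogates use solves [4], the Deep Galerkin Method uses collocation points [3], and the physics-informed Gaussian process (PIGP) of [2] uses both.

Jimenez-Beltran, Teckentrup, Vergari and Zygalakis [1] compare the PIGP with a deep Galerkin surrogate, DeepGaLA. In their Table 3, between 75 and 200 solves give about the same accuracy as between 5,000 and 9,000 collocation points. They do not compare training effort, because the procedures differ. This suggests a question: how many solves is a given set of collocation points worth, and how does the answer depend on where the points are placed?

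Earlier work falls into three groups. The first analyzes one kind of data at a time. Rates for solves are given in [1, 4], and optimal recovery from collocation data for a single PDE is studied in [6]. For parametric equations, Batlle et al. [5] prove upper bounds in terms of the joint fill distance in space and parameter. They require an embedding into an isotropic Sobolev space of high order, which fails for the Matérn-5/2 product kernel of [1].

The second group combines the two kinds of data in other settings: noisy regression of a single function [7], kernel operator learning [8], and pretraining of neural operators [9].

The third group concerns the placement of points. Multilevel designs are classical for parametric integration [10] and stochastic collocation [11], and we adapt their allocation of points. Independent points are nearly optimal for many approximation problems [12]. We know of no convergence rates for the PIGP in terms of both budgets.

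We assign to each design an *equivalent number of solves* $N_{\rm eff}$. Up to a constant, this is the number of solves that would give the same integrated predictive variance without collocation. For Matérn kernels of orders $\nu_p$ in the parameter and $\nu_s$ in space, put

$$a=\frac{\nu_p}{d_\theta},\qquad b=\frac12+\frac{\nu_s-2}{d_x},\qquad \kappa=\min\Big\{1,\frac{2b}{2a+1}\Big\}.\tag{1}$$

Table 1 summarizes the results for $N$ solves and $M\ge N$ collocation points.

| Collocation design | Order of $N_{\rm eff}$ |
|---|---|
| At the parameters of the solves, as in [1] | $N$, with exactly no gain |
| Best product grid | $N(M/N)^{b/(a+b)}$ |
| Independent points | $N+M^{\kappa}$ |
| Independent points, whole solution fields kept | $N(M/N)^{\kappa}$ |
| Independent points, unit residual noise | $N+M^{1/(2a+1)}$ |
| Best of all designs | $N(M/N)^{\min\{1,\,b/a\}}$ |

*Table 1: Rates of exchange, for $a\ne b$ and $2b\ne 2a+1$. The rows on independent points assume $d_\theta\ge2$.*

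Our contributions are the following.

1. We show that the PIGP, as formulated in [1], coincides with a GP that never sees the equation.
2. We find the optimal rate of exchange over all designs and over product grids. For $d_\theta\ge2\nu_p$, the best $M$ collocation points are worth of order $M$ solves.
3. We find the exact order for independent points, uniformly in the residual noise and without logarithmic losses.
4. We deduce rates for the delayed acceptance diagnostic of [1].

Section 2 fixes the setting. Sections 3 and 4 treat deterministic and random designs. Section 5 returns to the inverse problem, and Section 6 discusses the scope of the results.

## 2 Preliminaries

This section describes the equation and the surrogate, and collects the standard estimates that we need. Constants in $\lesssim$ and $\asymp$ may depend on the equation, the dimensions, the kernels, the observation points and the sampling densities. They never depend on $N$, $M$ or the noise level $\sigma$.

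### 2.1 Parametric PDE Formulation

Let $D\subset\mathbb R^{d_x}$, $d_x\le3$, be a bounded connected domain with smooth boundary, and let $\mathcal T=[0,1]^{d_\theta}$. For $\alpha\in C^\infty(\bar D\times\mathcal T)$ consider

$$\mathcal A_\theta u:=-\nabla\cdot\big(e^{\alpha(x,\theta)}\nabla u\big)=f(x,\theta)\ \text{ in }D,\qquad u=g(x,\theta)\ \text{ on }\partial D.$$

The forward map is $\mathcal G_X(\theta)=u(X,\theta)$, where $X=\{x_1,\dots,x_{d_y}\}\subset D$. We combine the two operators by setting

$$\mathcal Rv(x,\theta)=\begin{cases}\mathcal A_\theta v(x,\theta),&x\in D,\\ v(x,\theta),&x\in\partial D,\end{cases}$$

and write $\mathcal R_\theta$ for this map at fixed $\theta$.

A design consists of a set $\Theta\subset\mathcal T$ of $N\ge1$ parameters and a set $Z\subset\bar D\times\mathcal T$ of at most $M$ collocation points, where $M\ge N$. The data are $u(X,\Theta)$ and $\mathcal Ru(Z)$. We say that *whole fields are kept* if $u(\cdot,\Theta)$ is recorded as well.

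### 2.2 The Physics-Informed Gaussian Process

The prior is $u\sim\mathrm{GP}(0,k_p(\theta,\theta')k_s(x,x'))$, with fixed Matérn kernels of orders $\nu_p>0$ and $\nu_s>2$. Up to equivalence of norms, its reproducing kernel Hilbert space is

$$\mathcal H=H^\tau(\mathcal T)\otimes H^{s+2}(D),\qquad \tau=(a+\tfrac12)d_\theta,\quad s=b\,d_x.$$

Let $m(\theta)$ and $\Gamma(\theta)$ be the predictive mean and covariance matrix of $\mathcal G_X(\theta)$. Call $v\in\mathcal H$ *invisible* if all its data vanish. The usual duality between predictive variance and worst-case error [13] gives

$$\Gamma_{ii}(\theta)=\sup\big\{v(x_i,\theta)^2:\ v\text{ invisible},\ \|v\|_{\mathcal H}\le1\big\}.\tag{2}$$

In Section 4 we also allow the collocation data to carry independent $\mathcal N(0,\sigma^2)$ noise, as in the likelihood of DeepGaLA. The supremum in (2) then runs over all $v$ with vanishing solve data and

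$$\|v\|_{\mathcal H}^2+\sigma^{-2}\sum_{z\in Z}\mathcal Rv(z)^2\le1.$$

Everywhere else, $\sigma=0$. Define

$$V=\int_{\mathcal T}\operatorname{tr}\Gamma(\theta)\,d\theta,\qquad N_{\rm eff}=V^{-1/(2a)},$$

with $V$ replaced by its expectation when the design is random. The quantity $V$ is also the least integrated mean-square error, averaged over the prior, of any estimator based on the same data. In this sense our upper bounds on $N_{\rm eff}$ apply to every training method.

### 2.3 Standard Estimates

Put $Y^t=H^t(D)\times H^{t+3/2}(\partial D)$. When $d_x=1$, every space on $\partial D$ is $\mathbb R^2$.

**Proposition 1.** *Let $\Omega$ be $\mathcal T$, $D$ or $\partial D$, let $d$ be its dimension, and let $t>d/2$.*

1. *For $v\in H^t(\Omega)$, $\|v\|_\infty\lesssim\|v\|_{L^2}^{1-d/(2t)}\|v\|_{H^t}^{d/(2t)}$.*
2. *If $v\in H^t(\Omega)$ vanishes on a set of fill distance $h$, then $\|v\|_{L^2}\lesssim h^t\|v\|_{H^t}$.*
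3. *For each $t'\ge0$, the map $\mathcal R_\theta:H^{t'+2}(D)\to Y^{t'}$ is an isomorphism.*
4. *For $v\in H^2(D)$, $|v(x_i)|\lesssim\|\mathcal A_\theta v\|_{L^2(D)}+\|v\|_{L^2(\partial D)}$, uniformly in $\theta$.*

Part 1 is the Gagliardo–Nirenberg inequality. Part 2 is the zeros lemma [14], applied in charts on $\partial D$, and part 3 is elliptic regularity [15]. For part 4, apply Green's identity to $v$ and $\mathcal R_\theta^{-1}(v,0)$. This bounds $\|v\|_{L^2(D)}$ by the right-hand side, and the interior $H^2$ estimate does the rest, since $d_x\le3$.

The operators $\mathcal R_\theta$ and $\mathcal R_\theta^{-1}$ are smooth in $\theta$. By Leibniz's rule and interpolation,

$$\mathcal R:\ H^\tau(\mathcal T)\otimes H^{t+2}(D)\to H^\tau(\mathcal T)\otimes Y^t\quad\text{is an isomorphism for each }t\ge0.\tag{3}$$

A finite set $\Theta'\subset\mathcal T$ is *well spread* if its fill distance is $\lesssim|\Theta'|^{-1/d_\theta}$. A finite set of sites $S\subset\bar D$ is well spread if $S\cap D$ and $S\cap\partial D$ have fill distance $\lesssim|S|^{-1/d_x}$ in $D$ and $\partial D$, respectively.

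Let $k_{\Theta'}$ be the kernel $k_p$ conditioned on $\Theta'$. Parts 1 and 2 give

$$k_{\Theta'}(\theta,\theta)\lesssim|\Theta'|^{-2a}\quad\text{for well spread }\Theta'.\tag{4}$$

Further data cannot increase the variance, so $N_{\rm eff}\gtrsim N$ whenever $\Theta$ is well spread. Theorem 2 with $M=N$ shows that $N_{\rm eff}\asymp N$ without collocation, which justifies the name.

## 3 Deterministic Collocation Designs

We first examine the design of [1]. We then prove one lower and one upper bound on the variance, and use them to identify the best designs.

### 3.1 Collocation at the Parameters of the Solves

The PIGP of [1, Section 3.3.1], which is also the basic model of [2], uses $Z=(X_f\cup X_g)\times\Theta$ with $X_f\subset D$ and $X_g\subset\partial D$.

**Theorem 1.** *If $Z\subset\bar D\times\Theta$, the predictive law of $\mathcal G_X$ does not depend on $Z$, or on whether whole fields are kept. Its covariance function is $k_\Theta(\theta,\theta')\,k_s(X,X)$, and its mean is*

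$$m(\theta)=\sum_{j=1}^N w_j(\theta)\,\mathcal G_X(\theta_j),\qquad w(\theta)=k_p(\Theta,\Theta)^{-1}k_p(\Theta,\theta).$$

*Proof.* Put $e(x,\theta)=u(x,\theta)-\sum_jw_j(\theta)u(x,\theta_j)$. For every $\theta_l\in\Theta$,

$$\operatorname{Cov}\big(e(x,\theta),u(x',\theta_l)\big)=k_s(x,x')\Big(k_p(\theta,\theta_l)-\sum_jw_j(\theta)k_p(\theta_j,\theta_l)\Big)=0.$$

Hence $e$ is independent of the fields $u(\cdot,\Theta)$, which determine all the data. In the decomposition $\mathcal G_X=m+e(X,\cdot)$, the first term is observed and the second keeps its prior law. ∎

The proof uses only separability of the prior, so it applies to other kernels, domains and operators. The mechanism is known as autokrigeability [16], or cancellation of transfer between tasks [17]. In [2] it is noted that spatial correlation alone leaves the mean unchanged. Theorem 1 shows that the PDE data cancel too, although the operator depends on $\theta$.

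This explains the benefit, reported in [2], of collocating at further parameter values. It also shows that the linear system of size $N(d_y+d_f+d_g)$ in [1] can be replaced by one of size $N$. The theorem concerns the formulas as printed. An implementation that adds parameter values falls under Theorem 3.

### 3.2 Bounds on the Predictive Variance

Let $B_n(\theta)$ be the ball with center $\theta$ and volume $1/n$, where $n\ge1$. Fix a smooth function $\phi_0$ with values in $[0,1]$, compactly supported in the open unit ball and equal to one on the ball of radius $1/2$. Let $\phi_n$ be $\phi_0$ translated and rescaled to $B_n(\theta)$. Then $\|\phi_n\|_{H^\tau}\lesssim n^a$.

**Lemma 1.** *Suppose that $B_n(\theta)\cap\Theta=\emptyset$, and that the collocation points with parameter in $B_n(\theta)$ occupy at most $J$ distinct sites in $\bar D$. Then, even if whole fields are kept,*

$$\Gamma_{11}(\theta)\gtrsim n^{-2a}(1+J)^{-2b}.$$

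*Proof.* Fix a closed cube $Q\subset D\setminus X$. By the strong maximum principle and continuity in $\theta$, the Dirichlet Green's function satisfies $G_\theta(x_1,\cdot)\gtrsim1$ on $Q$.

Divide $Q$ into $k^{d_x}$ equal cubes, with $2(1+J)\le k^{d_x}\lesssim1+J$. At least half of them have no occupied site in their interior. Place a rescaled copy of a fixed nonnegative bump in each of these, and call the sum $\psi$. Then

$$\int\psi\gtrsim1,\qquad\|\psi\|_{H^s}\lesssim k^s\lesssim(1+J)^b.$$

The function $v(\cdot,\theta')=\phi_n(\theta')\,\mathcal R_{\theta'}^{-1}(\psi,0)$ is invisible. It satisfies $v(x_1,\theta)=\int G_\theta(x_1,x)\psi(x)\,dx\gtrsim1$, and $\|v\|_{\mathcal H}\lesssim n^a(1+J)^b$ by (3). Now apply (2). ∎

The upper bound says that errors in space and in the parameter multiply. Since the operator depends on $\theta$, the collocation functionals have no product structure on $u$. We therefore decompose the residual instead.

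**Lemma 2.** *Let $\Theta=\Theta_0\subset\Theta_1\subset\dots\subset\Theta_L$, and let $S_1\supset\dots\supset S_L$ be well spread sets of sites. Put $J_\ell=|S_\ell|$ and $J_{L+1}=1$. If $Z=\bigcup_{\ell=1}^LS_\ell\times\Theta_\ell$, then, with a constant independent of $L$,*

$$\operatorname{tr}\Gamma(\theta)\lesssim\sum_{\ell=0}^LJ_{\ell+1}^{-2b}\,k_{\Theta_\ell}(\theta,\theta).$$

*Proof.* Let $E_\ell\subset Y^s$ be the closed subspace of pairs vanishing on $S_\ell$, and put $E_0=\{0\}$ and $E_{L+1}=Y^s$. These spaces increase with $\ell$. Let $P_\ell$ be the orthogonal projection onto $E_\ell$. Part 2 of Proposition 1, followed on the boundary by interpolation between $L^2$ and $H^{s+3/2}$, gives

$$\|y\|_{Y^0}\lesssim J_\ell^{-b}\|y\|_{Y^s}\qquad(y\in E_\ell,\ 1\le\ell\le L+1).\tag{5}$$

Let $v$ be invisible, with $\|v\|_{\mathcal H}\le1$, and put $r=\mathcal Rv$. For $0\le\ell\le L$ define

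$$r_\ell(\theta)=(P_{\ell+1}-P_\ell)\,r(\theta),\qquad g_\ell(\theta)=\big(\mathcal R_\theta^{-1}r_\ell(\theta)\big)(x_i).$$

Then $v(x_i,\cdot)=\sum_\ell g_\ell$. In the norm of $H^\tau\otimes Y^s$ we have $\sum_\ell\|r_\ell\|^2=\|r\|^2\lesssim1$.

The function $r_\ell$ takes values in $E_{\ell+1}$. Thus (3) with $t=0$, the embedding $H^2(D)\subset C(\bar D)$ and (5) give

$$\|g_\ell\|_{H^\tau}\lesssim J_{\ell+1}^{-b}\|r_\ell\|.\tag{6}$$

If $\ell\ge1$ and $\theta\in\Theta_\ell$, then $r(\theta)\in E_\ell$, and so $r_\ell(\theta)=0$. Hence $g_\ell$ vanishes on $\Theta_\ell$, and in particular on $\Theta$. It follows that $g_0=v(x_i,\cdot)-\sum_{\ell\ge1}g_\ell$ vanishes on $\Theta_0$. Therefore

$$|g_\ell(\theta)|\lesssim k_{\Theta_\ell}(\theta,\theta)^{1/2}\|g_\ell\|_{H^\tau}\qquad(0\le\ell\le L).$$

Sum over $\ell$, and use (6), the Cauchy–Schwarz inequality and (2). ∎

### 3.3 Optimal Designs

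**Theorem 2.** *Every design satisfies*

$$N_{\rm eff}\lesssim N\,(M/N)^{\min\{1,\,b/a\}},$$

*even if whole fields are kept. If $a\ne b$ and $\Theta$ is well spread, some set $Z$ attains this order without keeping whole fields.*

*Proof.* A given parameter lies in $B_n(\theta)$ for a set of $\theta$ of volume at most $1/n$. Let $n\ge4N$. Outside a set of volume $1/4$, the ball $B_n(\theta)$ misses $\Theta$. By Markov's inequality, outside another set of volume $1/4$, it contains the parameters of at most $4M/n$ collocation points. Lemma 1 gives

$$V\gtrsim n^{-2a}(1+M/n)^{-2b}.$$

The choices $n=4N$ and $n=4M$ prove the first claim.

For the second, we may assume that $M/N$ exceeds a large constant, since otherwise $Z=\emptyset$ suffices. Let $L=\lfloor\log_2(cM/N)\rfloor$ for a small constant $c$. Take nested well spread sets with $|\Theta_\ell|\asymp2^\ell N$ and

$$J_\ell\asymp\begin{cases}\lceil2^{L-\beta\ell}\rceil,&\text{where }1<\beta<a/b,\quad\text{if }a>b,\\[2pt] \lceil2^{\beta(L-\ell)}\rceil,&\text{where }a/b<\beta<1,\quad\text{if }a<b.\end{cases}$$

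In both cases $|Z|\lesssim N\sum_\ell2^\ell J_\ell\lesssim2^LN$, so $|Z|\le M$ if $c$ is small. Lemma 2 and (4) give

$$V\lesssim N^{-2a}\sum_{\ell=0}^L2^{-2a\ell}J_{\ell+1}^{-2b}\lesssim N^{-2a}\,2^{-2L\min\{a,b\}}.\qquad∎$$

Since $b>1/2$, the case $a<b$ includes every $d_\theta\ge2\nu_p$. In that case $N_{\rm eff}\asymp M$: a bounded number of pointwise residuals per parameter value, on average, can replace an exact solve at that value.

If $a=b$, the choice $J_\ell\asymp\lceil2^{L-\ell}/L\rceil$ attains the lower bound on $V$ up to a factor $L^{1+2b}$.

**Theorem 3.** *Let $\Theta$ be well spread. Among product designs $Z=S\times\bar\Theta$ with at most $M$ points, the best satisfies*

$$N_{\rm eff}\asymp N\,(M/N)^{b/(a+b)}.$$

*If $|S|$ stays bounded, then $N_{\rm eff}\asymp N$, however large $\bar\Theta$ is.*

*Proof.* Apply Lemma 1 with $n=4N$ and $J=|S|$, and then with $n=4(N+|\bar\Theta|)$ and $J=0$. Each choice is valid on a set of $\theta$ of volume at least $3/4$. For nonempty $S$ this gives

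$$V\gtrsim N^{-2a}|S|^{-2b}+(N+|\bar\Theta|)^{-2a}.\tag{7}$$

The last claim follows, and so does $N_{\rm eff}\lesssim N$ when $|\bar\Theta|\le N$.

If $|\bar\Theta|>N$, take the geometric mean of the two terms in (7), with weights $a/(a+b)$ and $b/(a+b)$. This gives $V\gtrsim N^{-2a}(M/N)^{-2ab/(a+b)}$.

Conversely, Lemma 2 with $L=1$ reverses (7) for well spread $S$ and $\bar\Theta\supset\Theta$. For large $M/N$, take $|S|\asymp(M/N)^{a/(a+b)}$ and $|\bar\Theta|\asymp N(M/N)^{b/(a+b)}$. For bounded $M/N$, take $Z=\emptyset$. ∎

## 4 Random Collocation Designs

Deep Galerkin methods draw a new location and a new parameter for every collocation point. We model this by independent points $z_j=(\xi_j,\theta_j)$, $1\le j\le M$, with a common law. The law has densities on $D\times\mathcal T$ and on $\partial D\times\mathcal T$ that are bounded above and away from zero. We first bound the expected variance in an abstract setting, and then prove the matching rates.

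### 4.1 Expected Variance under Independent Observations

The next lemma uses a one-step recursion of the kind found in the study of GP learning curves [18] and randomly pivoted Cholesky factorization [19]. We need it for individual functionals, and not only for the trace.

Let $\varphi_1,\varphi_2,\dots$ be independent copies of a bounded random vector $\varphi$ in a Hilbert space. After $j$ observations, the predictive variance of a functional $\lambda$ is

$$Q_j(\lambda)=\min_{c\in\mathbb R^j}\Big\{\Big\|\lambda-\sum_{k\le j}c_k\varphi_k\Big\|^2+\sigma^2|c|^2\Big\}.$$

Put $\Sigma=\mathbb E[\varphi\otimes\varphi]$ and $K_T=(I+T\Sigma)^{-1}$, so that

$$\langle\lambda,K_T\lambda\rangle=\sup\big\{\langle\lambda,v\rangle^2:\ \|v\|^2+T\,\mathbb E\langle\varphi,v\rangle^2\le1\big\}.\tag{8}$$

**Lemma 3.** *Let $\Lambda$ be a positive function such that $\sigma^2+\langle\varphi,K_T\varphi\rangle\le\Lambda(T)$ almost surely, for each $T\ge0$. Put $T_0=0$ and $T_{j+1}=T_j+1/\Lambda(T_j)$. Then $\mathbb E\,Q_j(\lambda)\le\langle\lambda,K_{T_j}\lambda\rangle$ for all $j$ and $\lambda$.*

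*Proof.* For $j=0$ there is equality. Assume the claim for $j$, and write $K=K_{T_j}$, $\Lambda=\Lambda(T_j)$ and $c=\langle K\lambda,\varphi_{j+1}\rangle/\Lambda$. We have

$$Q_{j+1}(\lambda)\le Q_j(\lambda-c\varphi_{j+1})+\sigma^2c^2.$$

Conditioning on $\varphi_{j+1}$ and using the inductive hypothesis gives

$$\mathbb E\,Q_{j+1}(\lambda)\le\langle\lambda,K\lambda\rangle-2\,\mathbb E\big[c\langle K\lambda,\varphi_{j+1}\rangle\big]+\Lambda\,\mathbb Ec^2=\big\langle\lambda,(K-K\Sigma K/\Lambda)\lambda\big\rangle.$$

The operators $K$ and $\Sigma$ commute, and $1-x\le(1+x)^{-1}$ for $x\ge0$. Hence

$$K-K\Sigma K/\Lambda\preceq K(I+K\Sigma/\Lambda)^{-1}=K_{T_{j+1}}.\qquad∎$$

### 4.2 The Value of Independent Points

**Theorem 4.** *Let $d_\theta\ge2$ and $2b\ne2a+1$, and let $\Theta$ be well spread. Put $N_*=N$ if whole fields are kept, and $N_*=1$ otherwise. Then, uniformly in $\sigma\ge0$,*

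$$N_{\rm eff}\asymp N+\min\Big\{N_*\Big(\frac M{N_*}\Big)^{\kappa},\ \Big(\frac M{\sigma^2}\Big)^{1/(2a+1)}\Big\}.$$

*Proof.* Steps 1 and 2 bound the variance from above, and Steps 3 to 5 bound it from below.

**Step 1: pointwise bounds.** If whole fields are kept, let $W$ be the subspace of $H^\tau(\mathcal T)$ that vanishes on $\Theta$. Otherwise let $W=H^\tau(\mathcal T)$. We work in the subspace $W\otimes H^{s+2}(D)$ of $\mathcal H$. Let $\varphi_z$ represent $v\mapsto\mathcal Rv(z)$, and let $\lambda$ represent $v\mapsto v(x_i,\theta)$. In both cases $\Gamma_{ii}(\theta)\le Q_M(\lambda)$.

Put

$$T_*=N_*^{2a+1},\qquad\vartheta_1=\frac1{2a+1},\qquad\vartheta_2=\frac1{2b},\qquad\vartheta=\max\{\vartheta_1,\vartheta_2\}<1.$$

By part 2 of Proposition 1, $\|g\|_{L^2}^2\lesssim T_*^{-1}\|g\|_{H^\tau}^2$ on $W$.

Let $v$ be admissible in (8). The last bound and part 4 of Proposition 1 give $\|v(x_i,\cdot)\|_{L^2}^2\lesssim(T_*+T)^{-1}$. Since $\|v(x_i,\cdot)\|_{H^\tau}\lesssim1$, part 1 yields

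$$\langle\lambda,K_T\lambda\rangle\lesssim(T_*+T)^{-2a/(2a+1)}.\tag{9}$$

Next, choose an orthogonal basis $(e_k)$ of $W$ that is orthonormal in $L^2$, and put $\omega_k=\|e_k\|_{H^\tau}^2\gtrsim T_*$. Choose $(e'_l)$ and $\omega'_l\gtrsim1$ in the same way for $H^s(D)$. Applying part 1 of Proposition 1 to $\sum_{\omega_k\le R}e_k(\theta)e_k$, and to its spatial analogue, gives

$$\sum_{\omega_k\le R}e_k(\theta)^2\lesssim R^{\vartheta_1},\qquad\sum_{\omega'_l\le R}e'_l(x)^2\lesssim R^{\vartheta_2}.$$

Expand the interior part of $\mathcal Rv$ as $\sum r_{kl}\,e_k\otimes e'_l$. By (3) and the lower bound on the density, $\sum(\omega_k\omega'_l+T)r_{kl}^2\lesssim1$. Apply the Cauchy–Schwarz inequality, and group the terms with $\omega_k\asymp2^pT_*$ and $\omega'_l\asymp2^q$. We obtain

$$\langle\varphi_z,K_T\varphi_z\rangle\lesssim\frac{N_*}{T_*}\sum_{p,q\ge0}\frac{2^{p\vartheta_1+q\vartheta_2}}{2^{p+q}+T/T_*}\lesssim\frac{N_*}{T_*}\Big(1+\frac T{T_*}\Big)^{\vartheta-1}.\tag{10}$$

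The last step uses $\sum_{p+q=j}2^{p\vartheta_1+q\vartheta_2}\lesssim2^{j\vartheta}$, which holds because $\vartheta_1\ne\vartheta_2$. The same argument covers boundary points, where the spatial exponent is $(d_x-1)/(2s+3)\le\vartheta_2$.

**Step 2: the recursion.** By (10), Lemma 3 applies with

$$\Lambda(T)=\sigma^2+C\,\frac{N_*}{T_*}\Big(1+\frac T{T_*}\Big)^{\vartheta-1}$$

for some $C\ge1$. Put $t_j=1+T_j/T_*$.

At a step where the first term of $\Lambda(T_j)$ is the larger, $T_j$ increases by at least $1/(2\sigma^2)$. At any other step,

$$t_{j+1}\ge t_j\Big(1+\frac{t_j^{-\vartheta}}{2CN_*}\Big),\qquad\text{and so}\qquad t_{j+1}^\vartheta\ge t_j^\vartheta+\frac{\vartheta}{4CN_*}.$$

One of these alternatives occurs at least $M/2$ times. Hence

$$T_*+T_M\gtrsim\min\big\{M/\sigma^2,\ T_*(M/N_*)^{1/\vartheta}\big\}.$$

Lemma 3 and (9) give $N_{\rm eff}\gtrsim(T_*+T_M)^{1/(2a+1)}$. Since $\kappa=1/(\vartheta(2a+1))$ and $N_{\rm eff}\gtrsim N$, this proves one half of the theorem.

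**Step 3: the effect of noise.** Fix $\theta$ such that $B_{4N}(\theta)\cap\Theta=\emptyset$. These $\theta$ form a set of volume at least $3/4$. Let $n\ge2^{d_\theta+2}N$. Choose $\chi\in C_c^\infty(D)$ equal to one near $X$, and put

$$v_0=\phi_n\otimes\chi,\qquad c_j=\mathcal Rv_0(z_j).$$

Then $v_0(x_1,\theta)=1$, $v_0(\cdot,\Theta)=0$ and $\|v_0\|_{\mathcal H}^2\lesssim n^{2a}$.

The function $\mathcal Rv_0$ is uniformly bounded and is supported in $E\times B_n(\theta)$, where $E=\operatorname{supp}\nabla\chi$. Thus $\mathbb Ec_j^2\lesssim1/n$. For $\sigma>0$, Jensen's inequality gives

$$\mathbb E\,\Gamma_{11}(\theta)\gtrsim\Big(n^{2a}+\frac{M}{\sigma^2n}\Big)^{-1}.$$

Taking $n\asymp N+(M/\sigma^2)^{1/(2a+1)}$ shows that $N_{\rm eff}\lesssim N+(M/\sigma^2)^{1/(2a+1)}$.

Noise can only increase the variance, and Theorem 2 gives $N_{\rm eff}\lesssim M$. It therefore remains to prove, for $\sigma=0$, that

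$$N_{\rm eff}\lesssim N+N_*(M/N_*)^{2b/(2a+1)}.\tag{11}$$

**Step 4: cancelling the residuals.** We remove each $c_j$ by a correction that is narrow in space and wide in the parameter.

Let $\rho\asymp N_*^{-1/d_\theta}$ be the radius of $B'=B_{4N_*}(\theta)$. It is at least twice the radius of $B_n(\theta)$. Let $h=\delta(N_*/M)^{1/d_x}$, where $\delta\in(0,1]$ is fixed with $2\delta<\operatorname{dist}(E,X\cup\partial D)$.

For each $j$ with $c_j\ne0$, define the set of neighbors

$$I_j=\{k\ne j:\ |\xi_k-\xi_j|\le2h,\ \theta_k\in B'\}.$$

Use the local variables $y=(x-\xi_j)/h$ and $\eta=(\theta'-\theta)/\rho$, and let $(y_k,\eta_k)$ correspond to $z_k$. For $k\in I_j$ put

$$\gamma_{jk}=\min\{|\eta_j-\eta_k|^{-1},\,|y_k|^{-4}\},$$

which is almost surely finite. According to which term attains the minimum, let

$$q_{jk}(y,\eta)=\frac{\langle\eta-\eta_k,\eta_j-\eta_k\rangle}{|\eta_j-\eta_k|^2}\qquad\text{or}\qquad q_{jk}(y,\eta)=\frac{|y-y_k|^4}{|y_k|^4}.$$

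Fix a smooth function $w$, supported in the unit ball and equal to $|y|^2$ near the origin. Set

$$v_j(x,\theta')=h^2U_j(y,\eta),\qquad U_j=-\frac{e^{-\alpha(z_j)}}{2d_x}\,w(y)\,\phi_0(\eta)\prod_{k\in I_j}q_{jk}(y,\eta).$$

At $z_j$, the factors $\phi_0$ and $q_{jk}$ equal one, while $w$ and $\nabla w$ vanish. Hence $\mathcal Rv_j(z_j)=1$.

For $k\in I_j$, the function $v_j(\cdot,\theta_k)$ is either identically zero or vanishes to fourth order at $\xi_k$. Hence $\mathcal Rv_j(z_k)=0$. All other collocation points lie outside the support of $v_j$.

Finally, $v_j$ vanishes near $X\times\mathcal T$. If whole fields are kept, it also vanishes on $\bar D\times\Theta$, because $B'$ then misses $\Theta$. Therefore $v=v_0-\sum_jc_jv_j$ is invisible, and $v(x_1,\theta)=1$.

**Step 5: the size of the corrections.** Fix an integer $p\ge\max\{\tau,s+2\}$. The norm

$$\|U\|_*=\sum_{|\beta|\le2p}\frac1{\beta!}\sup_{|y|,|\eta|\le1}|\partial^\beta U|$$

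is submultiplicative, and $\|q_{jk}\|_*\le C\gamma_{jk}$. Since $1+|I_j|\le2^{|I_j|}$,

$$(1+|I_j|)\,\|U_j\|_*^2\lesssim\Pi_j:=\prod_{k\in I_j}2C^2\gamma_{jk}^2.$$

The support of $v_j$ meets at most $|I_j|$ other supports. For $t,t'\in\{0,p\}$, the pointwise Cauchy–Schwarz inequality and a change of variables give

$$\Big\|\sum_jc_jv_j\Big\|^2_{H^{t'}(\mathbb R^{d_\theta})\otimes H^t(\mathbb R^{d_x})}\lesssim\rho^{d_\theta-2t'}h^{d_x+4-2t}\sum_jc_j^2\,\Pi_j.$$

Hölder's inequality on the Fourier side extends this to all $t,t'\in[0,p]$. At $(t',t)=(\tau,s+2)$ the prefactor is of order $N_*^{2a}(M/N_*)^{2b-1}$.

Now $\gamma_{jk}^2\le|\eta_j-\eta_k|^{-15/8}|y_k|^{-1/2}$. This function is locally integrable because $d_\theta\ge2$. Since the density is bounded above,

$$\mathbb E\big[\gamma_{jk}^2\mathbf 1_{\{k\in I_j\}}\,\big|\,z_j\big]\lesssim h^{d_x}\rho^{d_\theta}\lesssim1/M.$$

By independence, $\mathbb E[\Pi_j\mid z_j]\le(1+C'/M)^{M-1}\lesssim1$. Together with $\sum_j\mathbb Ec_j^2\lesssim M/n$, this gives

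$$\mathbb E\|v\|_{\mathcal H}^2\lesssim n^{2a}+\frac{N_*^{2a+1}(M/N_*)^{2b}}{n}.$$

Take $n$ of the order of the right-hand side of (11). Then (2) and Jensen's inequality give

$$\mathbb E\,\Gamma_{11}(\theta)\ge\frac1{\mathbb E\|v\|_{\mathcal H}^2}\gtrsim n^{-2a}.$$

Integrating over $\theta$ proves (11). ∎

If $2b=2a+1$, Steps 3 to 5 are unchanged, and Steps 1 and 2 hold with any slightly larger $\vartheta$. The lower bound on $N_{\rm eff}$ then holds with any exponent below $\kappa=1$.

Theorem 4 has an unexpected consequence when $\kappa<1$ and $\sigma=0$. Take $M\asymp N^{1/\kappa}$ independent points. Added to the solves, they leave $N_{\rm eff}\asymp N$. The whole fields, added to the solves, change nothing at all, by Theorem 1. Added together, the two raise $N_{\rm eff}$ to order $N^{2-\kappa}$.

## 5 Consequences for Bayesian Inverse Problems

We now translate the variance bounds into rates for the approximate posteriors, and evaluate the exponents for the kernels used in [1].

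### 5.1 Evaluation of Posterior Approximations

Suppose that $\mathcal G_X(\theta)$ is observed with fixed Gaussian noise, and take the exact forward map as the fine model. Let $R_{\rm mean}$ and $R_{\rm marginal}$ be the expected fine-stage rejection probabilities of delayed acceptance for the mean and marginal approximations. As in [1], the current state follows the true posterior $\pi^y$, and the proposal follows the approximate posterior.

Theorem 1 of [1], with $\delta=1$, states that

$$R_{\rm mean}^2\lesssim\int|\mathcal G_X-m|^2\,d\pi^y,\qquad R_{\rm marginal}^2\lesssim\int\big(|\mathcal G_X-m|^2+\operatorname{tr}\Gamma\big)\,d\pi^y,\tag{12}$$

provided that $|\mathcal G_X|$ and $|m|^2+\operatorname{tr}\Gamma$ are uniformly bounded.

**Proposition 2.** *Suppose that the true solution $u$ lies in $\mathcal H$ and that the prior density of $\theta$ is bounded. With constants that also depend on $u$ and the inverse problem, every design satisfies*

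$$R_{\rm marginal}\lesssim N_{\rm eff}^{-a},$$

*in expectation if the design is random. If $\Theta$ is well spread and $2b\ne2a+1$, some design satisfies*

$$R_{\rm mean}\lesssim N^{-a-1/2}\,(M/N)^{-\min\{a+1/2,\,b\}}.$$

*Proof.* The difference between $u$ and its predictive mean is invisible and has norm at most $\|u\|_{\mathcal H}$. By (2),

$$|\mathcal G_X-m|^2\le\|u\|_{\mathcal H}^2\operatorname{tr}\Gamma.$$

Since $\operatorname{tr}\Gamma$ is at most its prior value, the conditions for (12) hold. The density of $\pi^y$ is bounded, and the first claim follows.

For the second, apply the proof of Lemma 2 to the same difference. For well spread $\Theta_\ell$, part 2 of Proposition 1 gives

$$\|g_\ell\|_{L^2}\lesssim|\Theta_\ell|^{-a-1/2}\|g_\ell\|_{H^\tau}.$$

Now repeat the construction in Theorem 2, with $a+1/2$ in place of $a$. ∎

For $M\asymp N$ these are the rates of [1, Proposition 3] for a GP without physics. With the designs above, both improve polynomially in $M/N$.

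### 5.2 1D Elliptic Boundary Value Problem

After rescaling the parameter box, the first example of [1] satisfies our assumptions. Both kernels have order $5/2$, so $a=5/(2d_\theta)$ and $b=1$. Table 2 lists the resulting exponents.

| $d_\theta$ | Best design | Independent points | Best product grid | Independent points, $\sigma=1$ | At the solves |
|---|---|---|---|---|---|
| 2 | 4/5 | 4/7 | 4/9 | 2/7 | 0 |
| 3 | 1 | 3/4 | 6/11 | 3/8 | 0 |
| 4 | 1 | 8/9 | 8/13 | 4/9 | 0 |
| 5 | 1 | 1 (borderline case) | 2/3 | 1/2 | 0 |

*Table 2: The exponent of $M$ in $N_{\rm eff}$, for fixed $N$.*

These exponents never decrease with the parameter dimension. From $d_\theta=3$ onward, collocation points and solves can be exchanged at a constant rate.

## 6 Discussion and Conclusion

The value of physics data is decided by the design. Collocation at the parameters of the solves gains nothing, and collocation at a fixed set of sites gains at most a constant factor. Independent points are rate optimal when $2b>2a+1$, and polynomially suboptimal when $2b<2a+1$. An optimal design reuses its sites: it visits a few sites at many parameter values, and many sites at a few.

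The results count data and not arithmetic, treat solves as exact, and have constants that depend on the dimensions. The lower bounds concern the stated prior, under which $f$ and $g$ are known only through their sampled values. A particular smooth solution may be learned faster. Theorem 4 uses the type of sampling and likelihood found in DeepGaLA, but does not describe the Laplace covariance of a trained network.

We have not determined the exact orders in the two borderline cases, or for independent points when $d_\theta=1$. Nonlinear equations and domains with corners also remain open, apart from Theorem 1, whose proof applies to them unchanged.
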